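# Multi-Resolution CUSUM and the Minimax Delay for Detecting Emerging Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly unknown communities can be detected in a network with Gaussian node features. The Spectral-CUSUM theorem of Zhang, Xie and Xie bounds the delay by a constant multiple of the exact-CUSUM delay when the network is fixed. We determine the minimax delay up to a factor $1+o(1)$ when the network grows with the average run length and the communities are large relative to the noise level. The answer is a minimum, over all ways of merging communities, of an explicit ratio of entropy to information. One procedure attains it without knowing the number or the sizes of the communities. We also show that orthogonally invariant procedures, including Spectral-CUSUM, can be slower by an unbounded factor. Finally, we give a polynomial-time procedure that matches the exact CUSUM in a range where no invariant procedure does.

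## I. Introduction

An observer who knows in advance which communities will form in a network can run the exact CUSUM procedure. At average run length (ARL) $\gamma$, its expected detection delay (EDD) is about $\log\gamma/\mathcal I_0$, where $\mathcal I_0$ is a Kullback–Leibler divergence. Usually the memberships are unknown, and the question is how much delay this adds. Zhang, Xie and Xie [1] studied the question for Gaussian node features. Their main theorem states that, for a fixed number $n$ of nodes, the EDD of Spectral-CUSUM stays within a constant factor of the exact-CUSUM delay as $\gamma\to\infty$.

Keeping $n$ fixed hides the cost of searching for the communities, which can far exceed $\log\gamma$:

- *Sensor arrays.* One false alarm per year at 100 samples per second gives $\log\gamma\approx22$. Describing an even split of 1000 sensors takes about 690 nats.
- *Social networks.* Describing a single group of 50 among a million users takes about 540 nats.

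In this paper we find the cost exactly, to first order. A detector need not identify every community. It can merge some of them, which loses information but shortens the search. Each merging pattern $\pi$ has an information number $I_\pi$ and an entropy $H_\pi$. Our main result is that the minimax delay is asymptotic to

$$
D=\min_\pi\frac{\log\gamma+H_\pi}{I_\pi}.
$$

This holds for a bounded number of communities of any sizes that are large relative to the noise level. It also holds for a growing number of comparable communities, under conditions given in Theorem 1. The principal contribution is the lower bound, which says that no procedure improves on the best merging pattern.

Section II states the model, and Section III defines the Multi-Resolution CUSUM procedure. Section IV contains the main theorem and its consequences. Section V treats spectral and polynomial-time procedures. All proofs are in the appendix.

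### A. Literature

*Detection with an unknown post-change law* is well understood in fixed dimension. The exact CUSUM is minimax for a known law [2], [3]. Likelihood-ratio scans and mixtures match it to first order [2], [4], [5], and so does the window-limited CUSUM [6]. The recent predictive-mixture CUSUM has excess delay $O((\log\log\gamma)^2)$ in regular parametric models [7]. For the present model, classical arguments place the minimax delay between about $\log\gamma/\mathcal I_0$ and $(\log\gamma+H)/\mathcal I_0$, where $e^H$ is the number of candidate structures. We show that in general neither bound is sharp. We borrow the window argument of Lai [4] and the mixture martingale of Pollak [5].

*Subspace change detection* [8], [9] is closest in method to [1]. These works also compare a spectral procedure with the exact CUSUM, and [9] gives an explicit efficiency constant for unequal spikes.

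*Detection in growing dimension* has been studied in other models. Chan [10] found several regimes for the optimal delay under sparse mean shifts. Yu et al. [11] obtained minimax rates for networks observed through their edges.

*Planted inference problems* supply the nearest techniques. In the pooled data problem, El Alaoui et al. [12] and Scarlett and Cevher [13] found a recovery threshold expressed through entropies of merged label proportions. The idea of organizing a moment calculation by the components of an overlap graph comes from [12], where the proportions are fixed. Our version is uniform over all class sizes and concerns detection at a small false-alarm level. Sharp thresholds of the form "entropy divided by log signal-to-noise ratio" were obtained by a conditional second moment in [14]. Perry et al. [15] showed that exhaustive search can beat spectral tests for a negative covariance spike.

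## II. Problem Setup

### A. Indicator matrix for communities

Let $C_1,\dots,C_m\subseteq\{1,\dots,n\}$ be disjoint nonempty communities, and let $C_0$ be the set of remaining nodes. Write $n_k=|C_k|$. The *labels* are $1,\dots,m$, together with $0$ if $n_0>0$. The matrix $A\in\{0,1\}^{n\times m}$ has columns $\mathbf 1_{C_1},\dots,\mathbf 1_{C_m}$. Let $\mathcal A$ be the set of all such matrices with the given sizes, and put $H=\log|\mathcal A|$. The sizes are called *comparable* if $\max_{k\ge1}n_k/\min_{k\ge1}n_k$ stays bounded.

### B. Community change-point detection

We use the emergence model, which is the subject of the main theorem of [1]. The features $v_t$ are independent. Their law is $\mathcal N(0,\sigma^{-2}I)$ for $t\le\tau$ and $\mathcal N(0,(AA^\top+\sigma^2I)^{-1})$ for $t>\tau$. The level $\sigma$ is known. We work with $x_t=\sigma v_t$, whose density changes from

$$
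f_\infty=\mathcal N(0,I)\qquad\text{to}\qquad f_A=\mathcal N(0,\Sigma_A),\quad \Sigma_A=(I+\sigma^{-2}AA^\top)^{-1}.
$$

Define

$$
s_k=\frac{\sigma^2}{\sigma^2+n_k}\ \ (k\ge1),\qquad s_0=1,\qquad \kappa=\min_{k\ge1}\frac{n_k}{\sigma^2},\qquad b=\log\gamma .
$$

For $k\ge1$, the matrix $\Sigma_A$ has eigenvalue $s_k$ on $\mathbf 1_{C_k}$. Its other eigenvalues equal $1$. With $g(s)=s-1-\log s$, the divergence of $f_A$ from $f_\infty$ is $\mathcal I_0=\frac12\sum_{k=1}^m g(s_k)$.

For a stopping time $T$, Lorden's delay and the minimax delay are

$$
\mathrm{EDD}_A(T)=\sup_{\tau\ge0}\operatorname{ess\,sup}\mathbb E_{\tau,A}[(T-\tau)^+\mid x_1,\dots,x_\tau],
\qquad
\mathrm{EDD}^*=\inf_{T:\ \mathbb E_\infty T\ge\gamma}\ \max_{A\in\mathcal A}\mathrm{EDD}_A(T).
$$

The infimum includes rules that know $m$ and the sizes. Our lower bounds are proved for Pollak's smaller criterion $\sup_\tau\mathbb E_{\tau,A}[T-\tau\mid T>\tau]$, so all results hold under both criteria.

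## III. Detection Procedures

### A. Exact-CUSUM procedure

For known $A$, let $S_0=0$ and $S_t=S_{t-1}^++\log(f_A/f_\infty)(x_t)$. The stopping time $T_C=\inf\{t:S_t\ge b\}$ has ARL at least $\gamma$ [2]. Our statements about $T_C$ remain true for any lower threshold that preserves this constraint.

### B. Multi-Resolution CUSUM procedure

For a nonempty node set $U$, let $y_U(x)=|U|^{-1/2}\mathbf 1_U^\top x$. A *chart* $\theta$ consists of

- an ordered partition $(U_1,\dots,U_j)$ of the nodes into nonempty sets,
- an integer $q\ge1$, and
- levels $\ell_1,\dots,\ell_j\in\{0,1/q,2/q,\dots\}$.

The chart tests whether the variance of each $y_{U_i}$ has fallen from $1$ to $e^{-\ell_i}$. Its log-likelihood ratio and CUSUM statistic are

$$
Z_\theta(x)=\frac12\sum_{i=1}^j\left[\ell_i-(e^{\ell_i}-1)\,y_{U_i}(x)^2\right],
\qquad S^\theta_t=(S^\theta_{t-1})^++Z_\theta(x_t),\quad S_0^\theta=0.
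$$

Let $\nu(a)=1/((a+1)(a+2))$ for integers $a\ge0$. Give the chart the weight

$$
\omega_\theta=\frac{\prod_i|U_i|!}{n!}\ \nu(j)\,\nu(q)\prod_{i=1}^{j}\nu(q\ell_i)\prod_{i=1}^{j-1}\nu(|U_i|).
$$

Since $\sum_a\nu(a)=1$, the weights sum to at most $1$. The Multi-Resolution CUSUM stops at

$$
T_{\rm MR}=\inf\{t\ge1:\ S_t^\theta\ge b+\log(1/\omega_\theta)\ \text{for some }\theta\}.
$$

Coarse partitions therefore face lower thresholds. The rule uses neither $m$ nor the community sizes. It searches exponentially many partitions, and we return to computation in Section V.

## IV. Theoretical Analysis

### A. Preliminary

A *coarsening* $\pi$ is a partition of the set of labels. For a block $B\in\pi$, set

$$
U_B=\bigcup_{k\in B}C_k,\qquad n_B=|U_B|,\qquad s_B=\frac1{n_B}\sum_{k\in B}n_ks_k .
$$

After the change, the variables $y_{U_B}$ are independent with variances $s_B$. Define

$$
I_\pi=\frac12\sum_{B\in\pi}g(s_B),\qquad H_\pi=\log\frac{n!}{\prod_{B}n_B!},\qquad D_\pi=\frac{b+H_\pi}{I_\pi},\qquad D=\min_\pi D_\pi. \tag{1}
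$$

The finest coarsening has $I_\pi=\mathcal I_0$ and $H_\pi=H$. By data processing, $I_\pi\le\mathcal I_0$ for every $\pi$. Hence

$$
b/\mathcal I_0\le D\le(b+H)/\mathcal I_0. \tag{2}
$$

The one-block coarsening has zero entropy. We denote its variance by $\bar s$ and its information by $\bar I$, and put $\rho=1-\bar s$. We also write $h_k=n_k\log(en/n_k)\ge\log\binom n{n_k}$ and $h=\min_{k\ge1}h_k$. For $0<s\le1$,

$$
g(s)\ge(1-s)^2/2,\qquad \log(1/s)-1\le g(s)\le\log(1/s). \tag{3}
$$

Limits are taken along sequences in which all parameters may vary.

**Assumption 1.** $\gamma\to\infty$, $D\to\infty$, and $\log D=o(\log\gamma)$.

The last condition says that false alarms are rare on the time scale of the delay. Some such condition is needed, because the constant rule $T=\lceil\gamma\rceil$ has delay $\lceil\gamma\rceil$. When $\kappa$ is bounded away from zero, the condition holds if $\log n=o(\log\gamma)$. It then also holds, with no restriction on $n$, if the communities cover a fixed fraction of the nodes.

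We use three known facts.

**(F1)** ([16, Theorem 4] and [17].) Draw $k$ items without replacement from a population in which a fraction $p\in(0,1)$ is marked. The number $Y$ of marked items drawn satisfies, for all real $t$,
$$\log\mathbb Ee^{t(Y-kp)}\le \frac{kt^2}{4}\cdot\frac{1-2p}{\log((1-p)/p)},$$
where the last ratio is $1/2$ at $p=1/2$.

**(F2)** (Wilks' distribution [18, Section 8.4].) Let $U,U'$ be independent uniform orthonormal $m$-frames in $\mathbb R^n$, with $n\ge2m$. Then $\det(I-U^\top U'U'^\top U)$ is distributed as a product of independent $\mathrm{Beta}(\frac{n-m-i+1}2,\frac m2)$ variables, $i=1,\dots,m$.

**(F3)** ([19, Theorem II.13].) For $w\ge n$, all singular values of a $w\times n$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt w$, with probability at least $1-2e^{-t^2/2}$.

### B. ARL/EDD performance analysis

**Lemma 1 (Performance of Multi-Resolution CUSUM).** *We have $\mathbb E_\infty T_{\rm MR}\ge\gamma$. There is an absolute constant $c_0$ such that, if $b\ge m+1$, then for every $A$ and $\pi$,*

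$$
\mathrm{EDD}_A(T_{\rm MR})\le\Big(1+\frac{m+1}{b}\Big)\Big(D_\pi+1+\frac{c_0\,m\log(2+D_\pi+I_\pi)}{I_\pi}\Big).
$$

### C. Lower bounds for arbitrary procedures

The first step is a reduction to $N$ observations. Let $\mu$ be a prior on post-change densities. Let $\mathbb P_\mu$ be the resulting mixture law of $x_1,\dots,x_N$, and let $L=d\mathbb P_\mu/d\mathbb P_\infty$.

**Lemma 2 (Reduction to a second moment).** *Let $V>0$ be a function of $x_1,\dots,x_N$, and let $\lambda>0$. If $\mathbb E_\infty T\ge\gamma$, then for some $\tau$,*

$$
\int\mathbb E_{\tau,f}[T-\tau\mid T>\tau]\,d\mu(f)\ \ge\ N\left(1-\mathbb P_\mu(V>\lambda)-\sqrt{\frac{\lambda N}{\gamma}\,\mathbb E_\infty\frac{L^2}{V}}\right).
$$

Now let $A,A'$ be independent and uniform on $\mathcal A$, and let $u=n^{-1/2}\mathbf 1$. Let $W(x)$ be the likelihood ratio of $\mathcal N(0,\bar s)$ to $\mathcal N(0,1)$, evaluated at $u^\top x$. Define

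$$
K=\int\frac{f_Af_{A'}}{f_\infty},\qquad K_W=\int\frac{f_Af_{A'}}{f_\infty W}.
$$

For the uniform prior, Fubini's theorem gives $\mathbb E_\infty[L^2/V]=\mathbb EK^N$ when $V=1$. It gives $\mathbb EK_W^N$ when $V=\prod_tW(x_t)$.

The next lemma is the source of formula (1). Its constant depends on none of $n$, $\sigma$ and the sizes.

**Lemma 3 (Every overlap is controlled by a coarsening).** *Fix $m$ and $\varepsilon\in(0,1)$. There are a constant $c_1=c_1(m,\varepsilon)$ and events $\Omega_\pi$ covering $\mathcal A\times\mathcal A$ such that*

$$
K\le e^{I_\pi+c_1}\ \text{ on }\Omega_\pi,\qquad \mathbb P(\Omega_\pi)\le e^{c_1-(1-\varepsilon)H_\pi}.
$$

Lemma 3 loses a constant per observation, which is too much when $\bar I$ is bounded. Dividing by $W$ removes the information carried by the network-wide average and repairs this loss. Put

$$
\Lambda=\operatorname{diag}(n_k+\sigma^2)_{k=1}^m,\qquad R=\Lambda^{-1/2}A^\top A'\Lambda^{-1/2},\qquad r=\|R-\mathbb ER\|_F .
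$$

**Lemma 4 (Typical overlaps).** *We have*

$$
K_W\le K,\qquad K_W^{-2}\ge1-\frac{2\rho r+r^2}{\bar s},\qquad \mathbb E\exp\Big(\frac{hr^2}{8m^2}\Big)\le2 .
$$

**Lemma 5 (Delay lower bound).** *Fix $m$ and $\varepsilon\in(0,1)$. There is $c=c(m,\varepsilon)>0$ with the following property. Suppose that $b\to\infty$ and that the positive integers $N$ satisfy*

$$
\log N=o(b),\qquad N\le(1-\varepsilon)D,\qquad N\le c\max(b,h).
$$

*Then $\mathrm{EDD}^*\ge(1-o(1))N$.*

### D. First-order optimality

**Theorem 1 (Minimax delay).** *Suppose that Assumption 1 and one of the following conditions hold:*

*(a) $m$ is bounded and $\kappa\to\infty$, with arbitrary sizes $n_0,\dots,n_m$;*

*(b) $m$ is bounded and $H=o(b)$, with arbitrary $\sigma$;*

*(c) $\kappa\to\infty$, $n_0=0$, the sizes are comparable, and $m^2\log n=o(b)$.*

*Then, uniformly in $A\in\mathcal A$,*

$$
\mathrm{EDD}^*\sim\max_{A}\mathrm{EDD}_A(T_{\rm MR})=\mathrm{EDD}_A(T_{\rm MR})\sim\min_\pi\frac{\log\gamma+H_\pi}{I_\pi}.
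$$

*If also $b/\mathcal I_0\to\infty$, then*

$$
\frac{\mathrm{EDD}_A(T_{\rm MR})}{\mathrm{EDD}_A(T_C)}\sim\min_\pi\frac{\mathcal I_0}{I_\pi}\Big(1+\frac{H_\pi}{\log\gamma}\Big), \tag{4}
$$

*and no procedure with ARL at least $\gamma$ has an asymptotically smaller worst-case ratio.*

*If Assumption 1 holds, $m$ is bounded and $\kappa$ is merely bounded away from zero, then $\mathrm{EDD}^*$ and $\mathrm{EDD}_A(T_{\rm MR})$ are both of order $D$.*

Case (b) contains the fixed-network setting of [1] and is classical in substance. There the ratio (4) tends to $1$. The limit computed in [1] is $2\mathcal I_0/(m\,g(1-\frac1m\sum_{k\ge1}s_k))$, which diverges as $\kappa\to\infty$.

Cases (a) and (c) are the new results. Case (a) drops the requirement in [1] that the sizes be distinct and comparable. For a growing network it also weakens the noise condition of [1], which, with its constants fixed, requires $\kappa\gtrsim\sqrt n$. Case (c) drops the requirement that $m$ be constant.

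**Corollary 1 (Communities of linear size).** *Suppose that Assumption 1 holds, $m$ is fixed, $n\to\infty$, $\kappa\to\infty$, and $n_k/n\to p_k$ with $0<p_1\le\dots\le p_m$. Let $\mathsf H$ denote Shannon entropy.*

*(i) Let $n_0=0$ and $\mathsf H_j=\mathsf H(p_1,\dots,p_{j-1},\,p_j+\dots+p_m)$. Then*

$$
\mathrm{EDD}^*\sim\frac{2}{\log\kappa}\min_{1\le j\le m}\frac{\log\gamma+n\mathsf H_j}{j}.
$$

*For equal proportions, the optimal ratio (4) is asymptotic to $\min\{m,\ 1+n\log m/\log\gamma\}$.*

*(ii) Let $m=1$ and $p=p_1<1$. Then*

$$
\mathrm{EDD}^*\sim\min\Big\{\frac{2\log\gamma}{g(1-p)},\ \frac{2\log\gamma+2n\mathsf H(p,1-p)}{\log\kappa}\Big\}.
$$

In (i) with $m\ge2$, the exact CUSUM can be matched to first order if and only if $\log\gamma/n\to\infty$. Intermediate resolutions can be strictly best. For proportions $(0.02,0.49,0.49)$ and $\log\gamma=n/2$, the minimum is attained only by isolating the small community and merging the two large ones.

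In (ii) the delay has a plateau. For $n/\log\kappa\ll\log\gamma\ll n$, it does not depend on $\gamma$ to first order.

## V. Efficient Computation by Spectral Rounding

Call $T$ *orthogonally invariant* if, for every orthogonal matrix $O$, it is almost surely unchanged when each $x_t$ is replaced by $Ox_t$. The Spectral-CUSUM rule for emergence has this property, with its look-ahead window counted in the stopping time. So does any rule based on eigenvalues of sample covariance matrices.

**Theorem 2 (Cost of orthogonal invariance).** *Let $m$ be fixed, $n\to\infty$, $\kappa\to\infty$ and $\log n=o(b)$. Every orthogonally invariant $T$ with $\mathbb E_\infty T\ge\gamma$ satisfies, for every $A$,*

$$
\mathrm{EDD}_A(T)\ge(1-o(1))\,(n+b/\mathcal I_0).
$$

If also $b=O(n)$, then (2) gives $D=O(n/\log\kappa)$. The delay of every invariant rule then exceeds $D$ by a factor of order at least $\log\kappa$, however the rule is tuned.

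Rounding eigenvectors to node sets, as in spectral clustering [20], breaks the invariance. It also lets us estimate and test on the same window.

**Algorithm 1 (Rounded spectral procedure $T_{\rm RS}$).** The inputs are $m$ and a maximal window length $\bar w$. At time $t$, do the following for each $w$ with $n\le w\le\min(t,\bar w)$.

1. Form $\widehat G=w^{-1}\sum_{i=t-w+1}^tx_ix_i^\top$. Let $\widehat P$ be the projection onto the eigenvectors of its $m$ smallest eigenvalues.
2. For each node $i$, set $\widehat C_i=\{j:\widehat P_{ij}>\widehat P_{ii}/2\}$.
3. For each tuple of nodes $(i_1,\dots,i_m)$, set $U_k=\widehat C_{i_k}\setminus\bigcup_{l<k}\widehat C_{i_l}$. Let $U_{m+1}$ contain the remaining nodes, and discard empty sets.
4. Stop if some chart $\theta$ on one of these partitions, with $q=w$ and all $\ell_i\le\log(1+n/\sigma^2)$, satisfies $\sum_{i=t-w+1}^tZ_\theta(x_i)\ge b+\log(1/\omega_\theta)$.

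For fixed $m$, the work per observation is polynomial in $n$, $\bar w$ and $\log(2+n/\sigma^2)$.

**Theorem 3 (Performance of spectral rounding).** *We have $\mathbb E_\infty T_{\rm RS}\ge\gamma$. Let $m$ be fixed, $N^*=\max(n,b/\mathcal I_0)\to\infty$ and $\bar w\ge2N^*$. Suppose either that the network and $\sigma$ are fixed, or that $\kappa\to\infty$ with comparable sizes. Then*

$$
\mathrm{EDD}_A(T_{\rm RS})\le(1+o(1))\max(n,\ b/\mathcal I_0).
$$

Rounding thus replaces the sum in Theorem 2 by a maximum. When both theorems apply and $\log\gamma=n\mathcal I_0$, the rule $T_{\rm RS}$ matches the exact CUSUM, while every invariant rule takes asymptotically at least twice as long.

## VI. Conclusion

We have replaced the constant-factor guarantee for a fixed network by the exact first-order minimax delay for growing networks. The optimal procedure resolves the communities only as finely as the false-alarm constraint makes worthwhile.

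Two questions remain open. When $\kappa$ stays of order one and $H$ is not negligible relative to $\log\gamma$, we obtain only the order of the delay. We also do not know whether $D$ is attainable in polynomial time throughout the range $\log\gamma<n\mathcal I_0$. Like the main theorem of [1], our results concern emergence and do not cover switching membership.

## Appendix

### Proof of Lemma 1

Let $Y_t=\sum_\theta\omega_\theta\sum_{k=1}^t\exp\big(\sum_{i=k}^tZ_\theta(x_i)\big)$. Since $\mathbb E_\infty e^{Z_\theta}=1$, the process $Y_t-t\sum_\theta\omega_\theta$ is a mean-zero $\mathbb P_\infty$-martingale. At time $T=T_{\rm MR}$ we have $Y_T\ge\gamma$. Hence

$$
\gamma\,\mathbb P_\infty(T\le t)\le\mathbb E_\infty Y_{T\wedge t}\le\mathbb E_\infty T.
$$

If $T$ is almost surely finite, letting $t\to\infty$ gives the ARL bound. Otherwise the ARL is infinite.

For the delay, take the chart on the sets $U_B$, $B\in\pi$, with a largest set placed last. Let $q=\lceil D_\pi\rceil$, and let $\ell_B$ be $\log(1/s_B)$ rounded down to a multiple of $1/q$. If $d$ is the rounding error, block $B$ contributes

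$$
\tfrac12\big[g(s_B)-(d-1+e^{-d})\big]\ge\tfrac12g(s_B)-\frac1{4q^2}
$$

to the post-change mean of $Z_\theta$. Since $q^2I_\pi\ge b$, this mean is at least $I_\pi(1-\frac{m+1}{4b})$. By (3), $Z_\theta\le I_\pi+(m+1)/2$ always.

Each block other than the last has $n_B\le n/2$, so

$$
n_B\log2\le n_B\log(n/n_B)\le\log\binom n{n_B}\le H_\pi. \tag{5}
$$

Also $H_\pi\le D_\pi I_\pi$ and $q\ell_B\le(D_\pi+1)(2I_\pi+1)$. Therefore

$$
\log(1/\omega_\theta)\le H_\pi+O\big(m\log(2+D_\pi+I_\pi)\big).
$$

Whatever the past, $S_t^\theta\ge\sum_{i=\tau+1}^tZ_\theta(x_i)$ for $t>\tau$. Wald's identity for the first passage of this random walk gives

$$
\mathrm{EDD}_A(T_{\rm MR})\le\frac{b+\log(1/\omega_\theta)+I_\pi+(m+1)/2}{I_\pi\big(1-\frac{m+1}{4b}\big)},
$$

which implies the claim. ∎

### Proof of Lemma 2

There is a $\tau$ with $\mathbb P_\infty(T>\tau)>0$ and $\mathbb P_\infty(T\le\tau+N\mid T>\tau)\le N/\gamma$. Otherwise $\mathbb P_\infty(T>jN)\le(1-N/\gamma)^j$ for all $j$, strictly for $j=1$. This would give $\mathbb E_\infty T\le N\sum_{j\ge0}\mathbb P_\infty(T>jN)<\gamma$.

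Let $\varphi$ be the conditional probability of $T\le\tau+N$, given $T>\tau$ and $x_{\tau+1},\dots,x_{\tau+N}$. The first $\tau$ observations have the same law under $\mathbb P_\infty$ and every $\mathbb P_{\tau,f}$, and they are independent of the later ones. So $\varphi$ is the same function of $N$ observations under all these laws. We have $0\le\varphi\le1$ and $\mathbb E_\infty\varphi\le N/\gamma$. By Cauchy–Schwarz,

$$
\mathbb E_\mu\varphi\le\mathbb P_\mu(V>\lambda)+\mathbb E_\infty[L\varphi\mathbf 1_{V\le\lambda}]
\le\mathbb P_\mu(V>\lambda)+\sqrt{\mathbb E_\infty[L^2/V]\cdot\lambda N/\gamma}.
$$

The averaged conditional delay is at least $N(1-\mathbb E_\mu\varphi)$. ∎

### A formula for $K$

Write $\bar A=[A\ A']$ and $M=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}$. The matrix $M$ is $\sigma^2I+\bar A^\top\bar A$ rescaled to have unit diagonal, so it is positive definite. We have

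$$
f_A(x)/f_\infty(x)=\det(\Lambda/\sigma^2)^{1/2}\,e^{-\|A^\top x\|^2/(2\sigma^2)}.
$$

A Gaussian integral then gives

$$
K=\frac{\det(\Lambda/\sigma^2)}{\det(I+\sigma^{-2}\bar A^\top\bar A)^{1/2}}=\Delta^{-1/2},\qquad \Delta=\det M=\det(I-RR^\top). \tag{6}
$$

This uses only that $A$ and $A'$ each have orthogonal columns with squared norms $n_1,\dots,n_m$.

### Proof of Lemma 3

Let $C_l'$ be the classes of $A'$, and let $n_{kl}=|C_k\cap C'_l|$. Form a bipartite graph with a left vertex $k$ and a right vertex $k'$ for each label. Give the edge $(k,l')$ weight $n_{kl}$. The weighted degree $d_z$ of a vertex $z$ is the size of its class. Write $\operatorname{vol}Q=\sum_{z\in Q}d_z$, and let $\operatorname{cut}(Q,Q')$ be the total weight between disjoint vertex sets $Q,Q'$.

Choose $\alpha\in(0,1)$ with $m\alpha(1+2\log(e/\alpha))\le\varepsilon$, and put $\delta=\alpha/(6m+3)$.

*Step 1: clustering.* Start from singleton clusters. Merge two clusters whenever

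$$
\operatorname{cut}(Q,Q')\ge\delta\min(\operatorname{vol}Q,\operatorname{vol}Q'),
$$

choosing pairs by a fixed rule, until no merge is possible.

For a final cluster $Q$, let $U$ and $U'$ be the unions of its left and right classes. There are at most $2m+1$ other clusters, so

$$
|U\triangle U'|=\operatorname{cut}(Q,Q^c)\le\tfrac\alpha3\operatorname{vol}Q.
$$

Also $\operatorname{vol}Q=|U|+|U'|\le2|U|+|U\triangle U'|$. It follows that

$$
\operatorname{vol}Q\le3|U|,\qquad |U\triangle U'|\le\alpha|U|. \tag{7}
$$

In particular, every cluster contains a left vertex. The left vertices of the clusters thus define a coarsening. Let $\Omega_\pi$ be the event that this coarsening is $\pi$.

*Step 2: a Poincaré inequality.* For a function $f$ on the vertices, let $\bar f_Q$ be its degree-weighted mean on $Q$. Set

$$
\mathcal V_Q=\sum_{z\in Q}d_z(f_z-\bar f_Q)^2,\qquad \mathcal E_Q=\sum_{k,l'\in Q}n_{kl}(f_k-f_{l'})^2 .
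$$

Suppose $Q$ and $Q'$ are merged, and put $\mathcal E_\times=\mathcal E_{Q\cup Q'}-\mathcal E_Q-\mathcal E_{Q'}$. The variance decomposition and the merging rule give

$$
\mathcal V_{Q\cup Q'}\le\mathcal V_Q+\mathcal V_{Q'}+\delta^{-1}\operatorname{cut}(Q,Q')(\bar f_Q-\bar f_{Q'})^2 .
$$

For each crossing edge $(z,z')$, write

$$
\bar f_Q-\bar f_{Q'}=(\bar f_Q-f_z)+(f_z-f_{z'})+(f_{z'}-\bar f_{Q'}).
$$

Squaring and summing with the edge weights gives $\operatorname{cut}(Q,Q')(\bar f_Q-\bar f_{Q'})^2\le3(\mathcal V_Q+\mathcal E_\times+\mathcal V_{Q'})$. Hence $\mathcal V_{Q\cup Q'}\le(4/\delta)(\mathcal V_Q+\mathcal V_{Q'}+\mathcal E_\times)$.

There are at most $2m+1$ merges. By induction, every final cluster satisfies

$$
\mathcal E_Q\ge\zeta\,\mathcal V_Q,\qquad \zeta=(\delta/4)^{2m+1}.
$$

*Step 3: the determinant.* Restrict $f$ to vanish at the vertices $0$ and $0'$, if they are present. The quadratic form

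$$
\Phi(f)=\sum_{k,l}n_{kl}(f_k-f_{l'})^2+\sigma^2\sum_zf_z^2
$$

has matrix $\begin{pmatrix}\Lambda&-A^\top A'\\-A'^\top A&\Lambda\end{pmatrix}$, with determinant $(\det\Lambda)^2\Delta$. By Step 2,

$$
\Phi(f)\ge\zeta\sum_Q\Big[\sum_{z\in Q^\circ}(d_z+\sigma^2)f_z^2-\frac{(\sum_{z\in Q^\circ}d_zf_z)^2}{\operatorname{vol}Q}\Big],\qquad Q^\circ=Q\setminus\{0,0'\}.
$$

Each bracket is a diagonal form minus a rank-one form. Its determinant, divided by $\prod_{z\in Q^\circ}(d_z+\sigma^2)$, equals

$$
1-\frac1{\operatorname{vol}Q}\sum_{z\in Q^\circ}\frac{d_z^2}{d_z+\sigma^2}=\frac{\sum_{z\in Q}d_zs_z}{\operatorname{vol}Q}\ge\frac{s_B}3 .
$$

Here $s_z$ is the value $s_k$ for the label $k$ of $z$, and $B$ is the block of left vertices of $Q$. The last step uses (7).

The determinant is monotone on positive semidefinite matrices, so $\Delta\ge\zeta^{2m}3^{-(m+1)}\prod_Bs_B$. By (6) and (3), $K\le e^{I_\pi+c_1}$ on $\Omega_\pi$.

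*Step 4: counting.* Fix $\pi$ and condition on $A'$. The partition $(U_B)_{B\in\pi}$ is uniform over $e^{H_\pi}$ possibilities. The sets $(U'_B)$ in (7) are determined by assigning right vertices to blocks, which can be done in at most $(m+1)^{m+1}$ ways.

Given $U'_B$, (7) leaves at most $\sum_{i\le\alpha n_B}\binom ni\le(en/(\alpha n_B))^{\alpha n_B}$ choices for $U_B$. One largest block is determined by the others. For each other block, (5) bounds the logarithm of this count by $\alpha(1+2\log(e/\alpha))H_\pi$. There are at most $m$ such blocks, so

$$
\mathbb P(\Omega_\pi)\le(m+1)^{m+1}e^{-(1-\varepsilon)H_\pi}. \qquad ∎
$$

### Proof of Lemma 4

Let $a_k=n_k/\sqrt{n(n_k+\sigma^2)}$ for $k=1,\dots,m$. Then $\mathbb ER=aa^\top$ and $\|a\|^2=\rho$.

*First claim.* The density $f_Af_{A'}/(Kf_\infty)$ is centered Gaussian with precision $I+\sigma^{-2}\bar A\bar A^\top\succeq\Sigma_A^{-1}$. Under it, $u^\top x$ has variance $\varsigma$ with $0<\varsigma\le\bar s$. Since $1/W=\bar s^{1/2}\exp(\rho(u^\top x)^2/(2\bar s))$, we get

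$$
K_W=K\,\bar s^{1/2}(1-\rho\varsigma/\bar s)^{-1/2}\le K. \tag{8}
$$

*Second claim.* Let $\bar a\in\mathbb R^{2m}$ consist of two copies of $a$. The Woodbury identity gives $\varsigma=1-\bar a^\top M^{-1}\bar a$. Hence $M-\bar a\bar a^\top$ is positive definite with determinant $\Delta\varsigma$. Both of its diagonal blocks equal $I-aa^\top$, which has determinant $\bar s$. Fischer's inequality gives $\Delta\varsigma\le\bar s^2$. By (8),

$$
K_W^{-2}=\frac\Delta{\bar s}-\frac{\rho\Delta\varsigma}{\bar s^2}\ge\frac{\Delta}{\bar s}-\rho=1+\frac{\Delta-(1-\rho^2)}{\bar s}.
$$

On the convex set $\{0\preceq X\preceq I\}$ the adjugate has operator norm at most $1$. The determinant is therefore $1$-Lipschitz there in trace norm. With $\bar R=aa^\top$, we have $\det(I-\bar R\bar R^\top)=1-\rho^2$ and $\|\bar R\|_F=\rho$. Thus

$$
|\Delta-(1-\rho^2)|\le\|RR^\top-\bar R\bar R^\top\|_{\rm tr}\le2\rho r+r^2 .
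$$

*Third claim.* For $p\in(0,1)$,

$$
\frac{\log((1-p)/p)}{1-2p}\ge\tfrac14\log(e/p).
$$

Indeed, the left side is always at least $2$, which suffices for $p\ge1/4$. For $p<1/4$ it is at least $\log(3/(4p))$, which also suffices.

Let $G=R-\bar R$. Apply (F1) to $n_{kl}$ with $p=n_l/n$; the case $p=1$ is trivial. This gives $\mathbb Ee^{tG_{kl}}\le e^{t^2/h_l}\le e^{t^2/h}$. Averaging over $t\sim\mathcal N(0,h/4)$ yields $\mathbb Ee^{hG_{kl}^2/8}\le\sqrt2$. Jensen's inequality over the $m^2$ entries completes the proof. ∎

### Proof of Lemma 5

Constants in this proof depend only on $m$ and $\varepsilon$. The hypothesis $N\le(1-\varepsilon)D$ means that

$$
NI_\pi\le(1-\varepsilon)(b+H_\pi)\quad\text{for all }\pi. \tag{9}
$$

Apply Lemma 3 with $\varepsilon/2$. For any event $F$, we have $\mathbb P(\Omega_\pi\cap F)\le\mathbb P(\Omega_\pi)^{1-\varepsilon/2}\,\mathbb P(F)^{\varepsilon/2}$. Sum over $\pi$, using (9) and $(1-\varepsilon/2)^2\ge1-\varepsilon$. For some $c_2>0$, this gives

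$$
\mathbb E[K^N\mathbf 1_F]\le e^{c_2N+(1-\varepsilon)b}\,\mathbb P(F)^{\varepsilon/2}. \tag{10}
$$

By Lemma 2 and $\log N=o(b)$, it suffices to choose $V$ and $\lambda$ such that

$$
\mathbb P_\mu(V>\lambda)\to0,\qquad \lambda\,\mathbb E_\infty[L^2/V]=O\big(e^{(1-\varepsilon/2)b}\big). \tag{11}
$$

*Case 1: $c_2N\le\varepsilon b/2$.* Take $V=\lambda=1$, and use (10) with $F$ the whole space.

*Case 2: $c_2N>\varepsilon b/2$.* We take $c\le\varepsilon/(2c_2)$, so that $N\le ch$ in this case. For the one-block coarsening, (9) gives $N\bar I\le(1-\varepsilon)b$. Together with (3), this implies

$$
\bar I\le2c_2/\varepsilon,\qquad \bar s\ge s_*:=e^{-1-4c_2/\varepsilon},\qquad N\rho^2\le4b .
$$

Take $V=\prod_tW(x_t)$ and $\lambda=e^{N\bar I+\varepsilon b/4}$. Under every $f_A$, the variable $\log V$ has mean $N\bar I$ and variance $N\rho^2/2\le2b$. Chebyshev's inequality gives $\mathbb P_\mu(V>\lambda)\le32/(\varepsilon^2b)$.

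Let $F=\{r>s_*/6\}$. On $F^c$ we have $(2\rho r+r^2)/s_*\le1/2$. Lemma 4 then yields, for a constant $c_3$,

$$
\log K_W\le(2\rho r+r^2)/s_*\le\varepsilon\rho^2/16+c_3r^2 .
$$

If $c\le1/(8m^2c_3)$, the third claim of Lemma 4 gives

$$
\lambda\,\mathbb E[K_W^N\mathbf 1_{F^c}]\le2\lambda e^{\varepsilon b/4}\le2e^{(1-\varepsilon/2)b}.
$$

The same claim gives $\mathbb P(F)\le2e^{-hs_*^2/(288m^2)}$. Using $K_W\le K$ and (10),

$$
\lambda\,\mathbb E[K_W^N\mathbf 1_F]\le2\exp\Big\{\Big(1-\frac{3\varepsilon}4\Big)b+\Big(c_2+\frac{2c_2}\varepsilon\Big)N-\frac{\varepsilon s_*^2h}{576m^2}\Big\}.
$$

Since $N\le ch$, the last two terms have a nonpositive sum when $c$ is small enough. This proves (11). ∎

### Proof of Theorem 1

The rule $T_{\rm MR}$ is invariant under permutations of the nodes, so its delay is the same for all $A\in\mathcal A$. Fix $\varepsilon\in(0,1)$; in each lower bound we let $\varepsilon\downarrow0$ at the end. By passing to subsequences, we may assume that $m$ is constant or, in case (c), that $m\to\infty$.

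*Upper bound.* Apply Lemma 1 with a minimizing $\pi$. Since $D\ge1$ and $DI_\pi\ge b$,

$$
\frac{m\log(2+D+I_\pi)}{DI_\pi}\le\frac{m\log(2+D)+m\log(1+b)}{b}.
$$

For bounded $m$, the right side tends to zero by Assumption 1. In case (c) with $m\to\infty$, (2) gives $\log(2+D)=O(\log b+\log n)$, and the same conclusion follows from $m^2\log n=o(b)$. Hence $\mathrm{EDD}_A(T_{\rm MR})\le(1+o(1))D$.

*Known $A$, and case (b).* Suppose $b/\mathcal I_0\to\infty$. In Lemma 2, take a point prior at $f_A$ and

$$
N=\lfloor(1-\varepsilon)b/\mathcal I_0\rfloor,\qquad V=L,\qquad \lambda=e^{(1-\varepsilon/2)b}.
$$

Then $\mathbb E_\infty[L^2/V]=1$, and $\log N=o(b)$ by (2). Under $f_A$, the variable $\log L$ has mean $N\mathcal I_0$ and variance $\frac N2\sum_{k\ge1}(1-s_k)^2\le2b$. So $\mathbb P_\mu(L>\lambda)\to0$, and every rule with ARL at least $\gamma$ has delay at least $(1-o(1))N$.

Wald's identity gives $\mathrm{EDD}_A(T_C)\le(b+\mathcal I_0+m/2)/\mathcal I_0$. Thus $\mathrm{EDD}_A(T_C)\sim b/\mathcal I_0$, and (4) follows from the first assertion of the theorem. In case (b), (2) gives $D\sim b/\mathcal I_0$, so that case is proved.

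*Case (a) and the order bound.* Choose $k\ge1$ with $h_k=h$, and consider the coarsening that separates $k$ from all other labels. It has $H_\pi\le h$ and $I_\pi\ge g(s_k)/2$. Therefore

$$
\max(b,h)\ge\tfrac14\,g\big(\tfrac1{1+\kappa}\big)\,D .
$$

If $\kappa\to\infty$, Lemma 5 eventually applies with $N=\lfloor(1-\varepsilon)D\rfloor$. If $\kappa$ is only bounded away from zero, it applies with $N=\lfloor c'D\rfloor$ for some constant $c'>0$.

*Case (c) with $m\to\infty$.* Let $N=\lfloor(1-\varepsilon)D\rfloor$, so that (9) holds. Put $p_k=n_k/n$ and $\ell=\max_k\log(1/s_k)$. Comparability gives $\max_kp_k\to0$ and $\ell\sim\log\kappa$. Define

$$
t_k=\sum_l\frac{n_{kl}^2}{n_kn_l}-p_k=\sum_l\frac{n_l}{n_k}\Big(\frac{n_{kl}}{n_l}-p_k\Big)^2\in[0,1].
$$

The matrix $(n_{kl}/\sqrt{n_kn_l})$ has singular values $\xi_i\in[0,1]$, with $\sum_i\xi_i^2=1+\sum_kt_k$. The singular values of $R$ are at most $(1-e^{-\ell})\xi_i$. By convexity, $1-(1-e^{-\ell})\xi^2\ge e^{-\ell\xi^2}$ on $[0,1]$. So (6) gives

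$$
\log K\le\frac\ell2\Big(1+\sum_kt_k\Big). \tag{12}
$$

A given table $(n_{kl})$ has probability $\prod_k\binom{n_k}{n_{k1},\dots,n_{km}}\big/\binom n{n_1,\dots,n_m}$. By the usual entropy bounds on multinomial coefficients, this is at most $(n+1)^me^{-J}$, where

$$
J=\sum_{k,l}n_l\,\psi_{p_k}(n_{kl}/n_l),\qquad \psi_p(y)=y\log(y/p)-y+p .
$$

The ratio $\psi_p(y)/(y-p)^2=\int_0^1\frac{1-z}{p+z(y-p)}\,dz$ decreases in $y$. Its value at $y=1$ is at least $\log(1/p)-1$. Hence, eventually,

$$
J\ge\sum_kn_k(\log(1/p_k)-1)\,t_k\ge(1-\varepsilon/2)\sum_kh_kt_k. \tag{13}
$$

Let $\Gamma=\{k:N\ell/2>(1-\varepsilon/2)h_k\}$ and $h_\Gamma=\sum_{k\in\Gamma}h_k$. By (12) and (13),

$$
N\log K-J\le(|\Gamma|+1)N\ell/2-(1-\varepsilon/2)h_\Gamma .
$$

Let $\pi$ isolate each label in $\Gamma$ and merge all the others. It has $\min(|\Gamma|+1,m)$ blocks, each with $s_B\le1/(1+\kappa)$. Hence $I_\pi\ge(1-o(1))(|\Gamma|+1)\ell/2$. Also $H_\pi\le h_\Gamma$. By (9), eventually

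$$
(|\Gamma|+1)N\ell/2\le(1-\varepsilon/2)(b+h_\Gamma).
$$

Thus $N\log K-J\le(1-\varepsilon/2)b$ for every table. There are at most $(n+1)^{m^2}$ tables, so

$$
\mathbb EK^N\le(n+1)^{m^2+m}e^{(1-\varepsilon/2)b}=e^{(1-\varepsilon/2+o(1))b}.
$$

Lemma 2 with $V=\lambda=1$ completes the proof. ∎

### Proof of Corollary 1

(i) Every $s_B$ is of order $1/\kappa$, so a coarsening with $j$ blocks has $I_\pi\sim\frac j2\log\kappa$. For $j=1$ we have $H_\pi=0$. For $j\ge2$, Stirling's formula shows that $H_\pi/n$ tends to the entropy of the block proportions, which is positive.

For $i<j$, the $i$ smallest blocks have total proportion at least $p_1+\dots+p_i$. So $(p_1,\dots,p_{j-1},p_j+\dots+p_m)$ majorizes the proportions of every $j$-block coarsening, and it has the least entropy. Theorem 1(a) gives the formula.

For equal proportions and $m\ge2$, we have $\mathsf H_j=z\log m-(1-z)\log(1-z)$ with $z=(j-1)/m$. This is concave in $j$. Hence $\mathsf H_j\ge\frac{j-1}{m-1}\log m$, with equality at $j=1$ and $j=m$. The function $(b+n\frac{j-1}{m-1}\log m)/j$ is monotone in $j$, so the minimum is attained at an endpoint. Dividing by $b/\mathcal I_0\sim2b/(m\log\kappa)$ gives the ratio. The case $m=1$ is immediate.

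(ii) There are two coarsenings. One has $H_\pi=0$ and $\bar s\to1-p$. The other has $H_\pi\sim n\mathsf H(p,1-p)$ and $I_\pi\sim\frac12\log\kappa$. ∎

### Proof of Theorem 2

An invariant rule has the same conditional delays under $f_A$ and $f_{OA}$. We may therefore apply Lemma 2 with $O$ Haar distributed and $V=\lambda=1$.

In (6) we now have $R=\beta^{1/2}U^\top U'\beta^{1/2}$, where $\beta=\operatorname{diag}(1-s_k)_{k=1}^m$ and $U,U'$ are independent uniform frames. Let $X=U^\top U'U'^\top U$, so that $0\preceq X\preceq I$. Then

$$
\Delta\ge\det(I-\beta^{1/2}X\beta^{1/2})=\det(I-X^{1/2}\beta X^{1/2})\ge\max\Big\{\prod_{k=1}^ms_k,\ \det(I-X)\Big\}.
$$

By (F2), with $\Gamma$ now denoting the gamma function,

$$
\mathbb E\det(I-X)^{-(n-2m)/2}=\prod_{i=1}^m\frac{\Gamma(\frac{m-i+1}2)\,\Gamma(\frac{n-i+1}2)}{\Gamma(\frac{2m-i+1}2)\,\Gamma(\frac{n-m-i+1}2)}=O(n^{m^2/2}).
$$

Take $N=n-2m+\lfloor(1-\varepsilon)b/(\mathcal I_0+m/2)\rfloor$. Bound $n-2m$ of the factors in $K^N$ by $\det(I-X)^{-1/2}$. Bound the others by $\prod_ks_k^{-1/2}\le e^{\mathcal I_0+m/2}$. This gives

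$$
\mathbb EK^N=O\big(n^{m^2/2}e^{(1-\varepsilon)b}\big).
$$

Both $\log n$ and $\log N$ are $o(b)$, so the delay is at least $(1-o(1))N$. Since $n\to\infty$, $\mathcal I_0\to\infty$ and $\varepsilon\in(0,1)$ is arbitrary, the claim follows. ∎

### Proof of Theorem 3

An alarm of $T_{\rm RS}$ at time $t$ implies $S_t^\theta\ge b+\log(1/\omega_\theta)$ for some $\theta$. So $T_{\rm RS}\ge T_{\rm MR}$, which gives the ARL bound.

Fix $\varepsilon\in(0,1/2)$ and put $w=\lceil(1+\varepsilon)N^*\rceil$. We show that a window of $w$ post-change observations triggers an alarm with probability $1-o(1)$. Disjoint windows are independent, so the delay is then at most $w/(1-o(1))$. Letting $\varepsilon\downarrow0$ proves the theorem. Let $P$ be the projection onto the column space of $A$.

*Fixed network.* As $w\to\infty$, we have $\widehat G\to\Sigma_A$ and $\widehat P\to P$ in probability. With probability tending to one, $\widehat C_i=C_k$ for all $k\ge1$ and $i\in C_k$. Take $\ell_k=\lfloor w\log(1/s_k)\rfloor/w$ on $C_k$, and level $0$ on the remainder. The window sum of $Z_\theta$ is $w(\mathcal I_0+o_P(1))$, and the threshold is $b+O(\log w)$. Since $w\mathcal I_0\ge(1+\varepsilon)b$, an alarm occurs with probability tending to one.

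*Comparable sizes with $\kappa\to\infty$.* Since $w\ge(1+\varepsilon)n$, (F3) shows that, with probability tending to one,

$$
c_\varepsilon\Sigma_A\preceq\widehat G\preceq9\Sigma_A
$$

for a constant $c_\varepsilon>0$. We work on this event. Note that $I-P\preceq\Sigma_A\preceq I-P+\kappa^{-1}I$.

The $m$ smallest eigenvalues of $\widehat G$ are at most $9/\kappa$. Each corresponding unit eigenvector $\hat u$ therefore satisfies $\|(I-P)\hat u\|^2\le9/(c_\varepsilon\kappa)$. Consequently

$$
\|\widehat P-P\|_F^2\le\eta:=18m/(c_\varepsilon\kappa).
$$

For $i\in C_k$, the $i$th column of $P$ is $\mathbf 1_{C_k}/n_k$. By averaging, there is $i_k\in C_k$ whose column $\hat p$ of $\widehat P$ satisfies $\|n_k\hat p-\mathbf 1_{C_k}\|^2\le\eta n_k$. Since $\widehat P_{i_ki_k}=\|\hat p\|^2$, we have $n_k\widehat P_{i_ki_k}\in[2/3,4/3]$ for small $\eta$. Each node of $\widehat C_{i_k}\triangle C_k$ then contributes at least $1/9$ to the squared error. Hence $|\widehat C_{i_k}\triangle C_k|\le9\eta n_k$.

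For this tuple, $U_k\triangle C_k\subseteq\bigcup_l(\widehat C_{i_l}\triangle C_l)$. By comparability, this set has size $O(n_k/\kappa)$. Therefore

$$
\frac{\mathbf 1_{U_k}^\top\widehat G\,\mathbf 1_{U_k}}{|U_k|}\le9\Big(\frac1\kappa+\frac{|U_k\triangle C_k|}{|U_k|}\Big)=O(1/\kappa).
$$

Take level $\lfloor\log\kappa\rfloor$ on $U_1,\dots,U_m$, and level $0$ on the remainder. The window sum of $Z_\theta$ is at least

$$
\tfrac{wm}2(\log\kappa-O(1))=(1-o(1))\,w\mathcal I_0 .
$$

The penalty is $\log(1/\omega_\theta)=O(n+\log w+\log\log\kappa)=o(w\mathcal I_0)$. Since $w\mathcal I_0\ge(1+\varepsilon)b$, the threshold is eventually exceeded. ∎
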